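# Online Multi-Source Transfer Learning Against Drifting Source Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Online transfer methods predict with a mixture of a target-only predictor and several source-based predictors. The pathwise guarantee of Adaptive Multi-Source Transfer Learning (AMTL) compares this mixture with sequences that use one predictor at a time, and AMTL can have linear regret against a fixed mixture. We extend the guarantee to arbitrary sequences of mixtures, with no further assumption on the data. For $T$ rounds, $M$ predictors clipped at level $\epsilon\in[0,1/4]$, and total weight movement at most $P\in[1,T]$, we prove that the minimax log-loss regret is, up to universal constants,

$$\min\Big\{T,\sqrt{TP\log(1+\zeta^{2/3})}\Big\},\qquad \zeta=M\min\big\{1,\epsilon^{-1}\sqrt{P/T}\big\}.$$

One forecaster attains this rate for every $P$ and retains the AMTL bound up to $\log 2$. For fixed $\epsilon$, two polynomial-time forecasters together attain the rate up to logarithmic factors.

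## 1 Introduction

When several sources inform one target stream, the best predictor often combines them. Two sources with opposite biases may be poor separately and accurate together. If reliability changes gradually, the best combination changes gradually too.

Anonymous (2026) introduced AMTL, which aggregates a target-only predictor and $m$ transfer predictors by a structured form of fixed share (Herbster & Warmuth, 1998). Its main theorem bounds the regret against a path of single predictors by the negative log prior mass of the path. Refinements of fixed share treat recurring comparators (Robinson & Herbster, 2021; Assos et al., 2026). Portfolio methods compete with constant or piecewise-constant mixtures (Cover, 1991; Kozat & Singer, 2009; Orseau et al., 2017), but they charge for each change regardless of its size.

Dynamic regret bounds charge for the total movement $P$ instead. With $M=m+1$ predictors clipped at level $\epsilon$, gradient-based share updates give $O(\epsilon^{-1}\sqrt{TP\log(MT)})$ (Herbster & Warmuth, 2001; Cesa-Bianchi et al., 2012). For exp-concave losses, Baby & Wang (2021) obtained $\widetilde O(T^{1/3}P^{2/3})$ with a polynomial factor in the dimension, and Zhang et al. (2025) made that factor linear. Wang et al. (2026) reach the same dependence on $T$ and $P$ by a reduction to switching regret. These results cover more general losses than ours. They carry logarithmic factors and regularity constants that diverge as $\epsilon\to0$, and we know of no matching lower bound in $M$ or $\epsilon$. What does it cost to follow the best drifting mixture of sources?

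We answer this question with three results.

- **A mixture path bound (Theorem 1).** Changing the reweighting and prediction steps of AMTL extends its bound from paths to distributions over paths, at the same order of computational cost. No clipping is needed. The leading constant is optimal for many sources.
- **The minimax rate (Theorem 2).** Our upper and lower bounds match in $T$, $M$, $P$ and $\epsilon$, with no logarithmic gap. For slow drift the rate is $(MTP^2/\epsilon)^{1/3}$. Without clipping, the rate $T^{1/3}P^{2/3}$ is impossible even for one source.
- **A polynomial-time fast rate (Theorem 3).** The optimal factor $M^{1/3}$ is attainable efficiently, up to logarithms.

## 2 Problem Formulation

The state set is $\mathcal S=\{\mathrm R,\mathrm T_1,\dots,\mathrm T_m\}$, where $\mathrm R$ is the target-only state and $M=m+1\ge2$. Round $t$ has three steps.

1. *Estimation.* Each state supplies a predictor $p_{s,t}:\mathcal X\to[\epsilon,1-\epsilon]$, where $0\le\epsilon\le1/4$.
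2. *Prediction.* The forecaster sees $x_{t,1},\dots,x_{t,b_t}$ and outputs probabilities $p_t(x_{t,i})$.
3. *Feedback.* Binary labels $y_{t,i}$ arrive, and the forecaster incurs their average log loss $\ell_t(p_t)$.

Predictors, covariates and labels are arbitrary. Let $z_{s,t,i}$ be the probability that state $s$ assigns to the observed label $y_{t,i}$, and write $z_{t,i}=(z_{s,t,i})_s$. A *mixture path* is a sequence $u=(u_1,\dots,u_T)$ in the simplex $\Delta$ over $\mathcal S$. Its regret and movement are

$$\mathrm{Reg}(u)=\sum_{t=1}^T\Big\{\ell_t(p_t)+\frac1{b_t}\sum_{i}\log\langle u_t,z_{t,i}\rangle\Big\},\qquad \mathrm{TV}(u)=\frac12\sum_{t<T}\|u_{t+1}-u_t\|_1 .$$

A state path $s_{1:T}$ is a mixture path on the vertices of $\Delta$, and its movement is its number of switches. For fixed batch sizes, let $\mathfrak R$ be the infimum over forecasters of the supremum of $\mathrm{Reg}(u)$ over all streams and all $u$ with finite loss and $\mathrm{TV}(u)\le P$. Throughout, $1\le P\le T$ and

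$$\delta=\sqrt{P/T},\quad \bar\epsilon=\max\{\epsilon,\delta\},\quad \zeta=M\delta/\bar\epsilon,\quad \Lambda=\log(1+\zeta^{2/3}),\quad \Psi(P)=\min\{T,\sqrt{TP\Lambda}\}.$$

AMTL predicts with $\sum_sw_{s,t}p_{s,t}$. It then multiplies each weight by $e^{-\ell_t(p_{s,t})}$, normalizes, and applies a transition matrix $Q$. Under $Q$, state $\mathrm R$ moves to a uniform source with probability $\alpha_o\le1/2$. A source moves to $\mathrm R$ with probability $\alpha_o$, and otherwise is redrawn uniformly with probability $\alpha_s$. Writing $\Pi$ for the law of this chain started from $w_1$, Theorem 1 of Anonymous (2026) states that

$$\mathrm{Reg}(s_{1:T})\le-\log\Pi(s_{1:T}).\tag{1}$$

**Example 1 (AMTL has linear regret against a fixed mixture).** Take $m=1$, $b_t=1$, even $T$, and constant predictors $1/4$ and $3/4$. The cumulative loss of AMTL is then $-\log\mathbb E_\Pi\prod_tz_{s_t,t,1}$.

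If $\alpha_o\le1/12$, alternate the labels. From either state, a pair of rounds has expected likelihood at most $(3+6\alpha_o)/16\le7/32$, while the equal mixture has likelihood $8/32$. If $\alpha_o>1/12$, make every label one. After the first round, AMTL predicts at most $17/24$, while the better state predicts $18/24$. In both cases, the regret is at least $(T-1)/18$ against a path with no movement.

## 3 The Mixture-Tracking Methods

Section 3.1 modifies the AMTL update. Section 3.2 constructs the minimax forecaster, and Section 3.3 gives an efficient alternative for slow drift.

### 3.1 Linear-Time Aggregation

Fix $k>0$, initial weights $w_1$, and any transition matrix $Q$. Predict

$$p_t(x)=\frac{1+(2k-1)\sum_sw_{s,t}p_{s,t}(x)}{2k+1}.\tag{2}$$

After the labels arrive, set

$$g_{s,t}=\frac1{b_t}\sum_i\frac{z_{s,t,i}}{1+(k-1)\langle w_t,z_{t,i}\rangle},\qquad w_{s',t+1}=\frac{\sum_sw_{s,t}e^{g_{s,t}}Q(s,s')}{\sum_sw_{s,t}e^{g_{s,t}}}.\tag{3}$$

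With the AMTL transition, a round takes $O(Mb_t)$ operations. This is an exponentiated-gradient update (Helmbold et al., 1998) with smoothing in the style of Krichevsky & Trofimov (1981). The smoothing is chosen so that its gain on an unlikely label pays for the large gradient of that label.

### 3.2 Localized Aggregation

Following the two-level design of Gaillard & Gerchinovitz (2015), we run gradient methods in small regions and aggregate the regions by exponential weights. Suppose $P\le T/16$. Clip all state predictors at level $\bar\epsilon$, and set

$$\lambda=\max\{\zeta^{2/3},\zeta^2\},\qquad \gamma=\frac{\lambda\bar\epsilon}M,\qquad J=\Big\lceil\frac P{M\gamma}\Big\rceil,\qquad k=\sqrt{\frac T{P\log(1+\lambda)}}.$$

Since $P/\gamma=\sqrt{TP}\,\zeta/\lambda\le T$, we have $J\le T$. Split the rounds into consecutive blocks $I_1,\dots,I_J$ of length at most $2T/J$.

**Local forecaster.** Let $C$ be a nonempty intersection of $\Delta$ with a box of side lengths $d_s>0$. Define

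$$\beta_s=\frac{d_s}\lambda,\qquad \kappa=\frac1k\Big(1+\frac{\sum_s\beta_s}{\bar\epsilon}\Big),\qquad D(u,w)=\sum_s\Big\{(u_s+\beta_s)\log\frac{u_s+\beta_s}{w_s+\beta_s}-u_s+w_s\Big\}.$$

Start at any point of $C$. Predict $(\sum_sw_{s,t}p_{s,t}+\kappa)/(1+2\kappa)$ and update by

$$g_t=\frac1{b_t}\sum_i\frac{z_{t,i}}{\langle w_t,z_{t,i}\rangle+\kappa},\qquad w_{t+1}=\arg\max_{w\in C}\{\langle g_t,w\rangle-kD(w,w_t)\}.\tag{4}$$

**Aggregating boxes.** A *code* $c$ is a sequence $(a_j,n_j)_{j\le J}$ of pairs of vectors in $\{0,\dots,\lfloor2P/\gamma\rfloor\}^{\mathcal S}$ for which every set

$$C_j=\{w\in\Delta:\ \gamma(a_{j,s}-n_{j,s}-1)\le w_s\le\gamma(a_{j,s}+n_{j,s}+2)\text{ for all }s\}$$

is nonempty. On block $I_j$, the code runs a new local forecaster on $C_j$ with $d_s=\gamma(2n_{j,s}+3)$. Aggregate the codes by exponential weights (Lemma 1) with prior

$$\pi(c)\propto(2+\lambda)^{-|c|},\qquad |c|=\sum_j(\|a_j-a_{j-1}\|_1+\|n_j\|_1),\quad a_0=0.$$

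The prior factors along the blocks, so one weight per box suffices. The cost is polynomial in $T$ for fixed $M$, but exponential in $M$.

**Combined forecaster.** Apply exponential weights once more. Give prior mass $1/2$ to AMTL and mass $2^{-i-3}$ to the forecaster above tuned to $P=2^i$, for each $i\ge0$ with $2^i\le T/16$. Give the remaining mass, at least $1/4$, to the constant prediction $1/2$.

### 3.3 Whitened Aggregation

The third method fits the smooth part of a path by kernel ridge regression and its jumps by multiplicative weights. Removing a ridge component before fitting a sparse one is the idea behind the lava estimator (Chernozhukov et al., 2017). Jacobsen et al. (2025) treat dynamic regret through kernels. We also use the Prod update of Cesa-Bianchi et al. (2007) and a gradient correction adapted from Cutkosky (2020).

Let $\epsilon>0$ and $\sigma\in(0,1]$. Represent a batch of predictions by its vector divided by $\sqrt{b_t}$. Let $A_t$ be the $b_t\times M$ matrix whose columns $A_{t,s}$ represent the states. Define the block matrix $K$, the lower triangular Cholesky factor $L$, and $W$ by

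$$K_{tt'}=\sigma^2\min\{t,t'\}A_tA_{t'}^\top,\qquad I+K=LL^\top,\qquad W=L^{-1}.$$

Let $L_t$ be the $t$th diagonal block of $L$, and let $S_t=L_tL_t^\top$. Block row $t$ of $W$ depends only on $A_1,\dots,A_t$.

There are $2MT$ *atoms* $a=(s,r,\pm)$. Each is a stacked vector $f^a$ with blocks $f^a_t=\pm3P\,\mathbf 1\{t\ge r\}A_{t,s}$. The method maintains atom weights $\omega_t$, initially uniform, and a stacked vector $Y$ of pseudo-labels. Put $\Gamma=\sqrt{18/\sigma}\,P/\epsilon$. Round $t$ proceeds as follows.

1. Let $f^{(t)}=\sum_a\omega_{t,a}f^a$. Define $\mu_t$ so that $[W(Y-f^{(t)})]_t=L_t^{-1}(Y_t-\mu_t)$ for every value of $Y_t$.
2. Predict the projection $\widehat\mu_t$ of $\mu_t$ onto $A_t\Delta$ in the norm $\|L_t^{-1}\cdot\|_2$. Set $\nu_t=S_t^{-1}(\mu_t-\widehat\mu_t)$.
3. After the labels arrive, let $e_t$ be the Euclidean projection of $-\nabla\ell_t(\widehat\mu_t)$ onto $\{e:\langle e,\nu_t\rangle\le0\}$. Set $Y_t=\widehat\mu_t+e_t$.
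4. Set $G_{t,a}=\langle L_t^{-1}e_t,[Wf^a]_t\rangle$ and $\omega_{t+1,a}\propto\omega_{t,a}\{1+G_{t,a}/(2\Gamma)\}$.

## 4 Theory

All upper bounds hold pathwise, for every stream. Proofs are in Appendix A.

### 4.1 Mixture Path Bound

**Theorem 1 (Structured bound for mixtures).** *Let $\rho$ be any distribution on $\mathcal S^T$, and let $u_t$ be its marginal at time $t$. The forecaster (2)–(3) satisfies*

$$\mathrm{Reg}(u)\le k\,\mathrm{KL}(\rho\,\|\,\Pi)+T\log\Big(1+\frac1{2k}\Big).$$

*In particular, use the AMTL transition with $\alpha_o=\alpha_s=P/(P+2T)$, and start with mass $1/2$ on $\mathrm R$ and $1/(2m)$ on each source. Put*

$$B_P=(P+1)\log(2m)+P\log(1+2T/P)+P,\qquad k=\sqrt{T/(2B_P)}.$$

*Then every mixture path with $\mathrm{TV}(u)\le P$ has $\mathrm{Reg}(u)\le\sqrt{2TB_P}$.*

The bound does not involve $\epsilon$. Its constant cannot be lowered in general.

**Proposition 1 (Sharp constant).** *Consider a sequence of problems with integer $P$, and put $n=\lfloor T/(P+1)\rfloor$. If $\epsilon\to0$, $\log n=o(\log M)$ and $\log M=o(n)$, then*

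$$\mathfrak R\sim\sqrt{2TB_P}\sim\sqrt{2T(P+1)\log M}.$$

### 4.2 Minimax Regret

**Theorem 2 (Optimal mixture tracking).** *There are universal constants $c_0,C_0>0$ such that the following hold for all $T$, $M\ge2$, $\epsilon\in[0,1/4]$ and batch sizes.*

*(a) Simultaneously for all state paths, all $P\in[1,T]$, and all $u$ with $\mathrm{TV}(u)\le P$, the combined forecaster satisfies*

$$\mathrm{Reg}(s_{1:T})\le-\log\Pi(s_{1:T})+\log2,\qquad \mathrm{Reg}(u)\le C_0\Psi(P).$$

*(b) For every $P\in[1,T]$, we have $\mathfrak R\ge c_0\Psi(P)$.*

Apart from the cap at $T$, the rate has three regimes.

| Drift level $\delta=\sqrt{P/T}$ | Order of the minimax regret |
|---|---|
| $\delta\le\epsilon/M$ | $(MTP^2/\epsilon)^{1/3}$ |
| $\epsilon/M<\delta<\epsilon$ | $\sqrt{TP\log(eM\delta/\epsilon)}$ |
| $\delta\ge\epsilon$ | $\sqrt{TP\log M}$ |

The lower bound also applies to sparse logistic state predictors. Take the covariate to be the vector of the $M$ logits in our construction, and let each state read one coordinate.

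### 4.3 Fast Rates in Polynomial Time

**Theorem 3 (Efficient cube-root rate).** *Let $\epsilon>0$ and $\sigma=\{\epsilon P\log(2MT)/(MT)\}^{2/3}$. Run the method of Section 3.3 if $\sigma\le1$, and predict $1/2$ otherwise. Every $u$ with $\mathrm{TV}(u)\le P$ has*

$$\mathrm{Reg}(u)\le14\,\epsilon^{-4/3}(MTP^2)^{1/3}\log^{2/3}(2MT).$$

*Each round requires one convex quadratic program and a number of arithmetic operations polynomial in $M$ and $\sum_tb_t$.*

For $\zeta\le1$, this is within $O(\epsilon^{-1}\log^{2/3}(MT))$ of optimal. For $\zeta\ge1$, Theorem 1 or the constant prediction is within $O(\sqrt{\log(MT)})$ of optimal.

## 5 Conclusion

The pathwise guarantee of AMTL extends to drifting source mixtures at a cost of order $\Psi(P)$, and no forecaster achieves a smaller order. The extension adds only $\log2$ to the original bound. Our results are theoretical, and the forecaster with no logarithmic loss takes time exponential in the number of sources. Attaining $\Psi(P)$ in fully polynomial time remains open.

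## A Auxiliary Results and Proofs

### A.1 Exponential weights

The following standard fact is (1) with no transitions.

**Lemma 1.** *Given finitely many forecasters $p^h$ and a prior $\pi$, average their predictions with weights $w_{h,t}\propto\pi(h)\exp\{-\sum_{r<t}\ell_r(p^h_r)\}$. The resulting cumulative loss exceeds that of $p^h$ by at most $-\log\pi(h)$.*

*Proof.* Concavity of the geometric mean gives $e^{-\ell_t(p_t)}\ge\sum_hw_{h,t}e^{-\ell_t(p_t^h)}$. The product of the right sides over $t$ is $\sum_h\pi(h)\exp\{-\sum_t\ell_t(p^h_t)\}$. Keep one term. □

### A.2 Proof of Theorem 1

Fix an item $(t,i)$. Let $X=z_{s,t,i}$ with $s\sim w_t$, and write

$$\mu=\mathbb EX,\qquad q=\langle u_t,z_{t,i}\rangle,\qquad A=k\mu,\qquad B=1-\mu,\qquad \eta=\frac1{A+B}.$$

We have $X-\mu\le B$, $\operatorname{Var}X\le\mu B$ and $\eta B\le1$. Bernstein's moment bound therefore gives

$$\log\mathbb Ee^{\eta X}\le\eta\mu+\frac{\eta^2\mu B}{2(1-\eta B/3)}.$$

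Multiplying by $k$ and subtracting one,

$$k\log\mathbb Ee^{\eta X}-1\le-\frac{B(A+4B/3)}{(A+B)(2A+4B/3)}\le-\frac B{2A+B}.\tag{5}$$

The last step uses $(2A+B)(A+4B/3)-(A+B)(2A+4B/3)=AB/3\ge0$.

For either label, (2) assigns the observed outcome probability $\bar p/(1+1/(2k))$, where $\bar p=(2A+B)/(2k)$. By $\log x\le x-1$ and (5),

$$\log\frac q{\bar p}=\log(k\eta q)+\log\Big(1+\frac B{2A+B}\Big)\le k\big(\eta q-\log\mathbb Ee^{\eta X}\big).$$

Average this over the batch, and put $Z_t=\sum_sw_{s,t}e^{g_{s,t}}$. By convexity of log-sum-exp, $\log Z_t$ is at most the batch average of $\log\mathbb Ee^{\eta X}$. The regret in round $t$ is thus at most

$$\log(1+1/(2k))+k(\langle u_t,g_t\rangle-\log Z_t).$$

Unrolling (3) gives $\prod_tZ_t=\mathbb E_\Pi\exp(\sum_tg_{s_t,t})$. Changing measure to $\rho$ and applying Jensen's inequality,

$$\sum_t\log Z_t\ge\sum_t\langle u_t,g_t\rangle-\mathrm{KL}(\rho\|\Pi).$$

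This proves the first claim.

Given $u$, let $\rho$ be the Markov chain that couples each pair $u_t,u_{t+1}$ maximally. Its expected number of switches is $\mathrm{TV}(u)$. Put $\alpha=P/(P+2T)\le1/3$. Under $Q$, each switch has probability at least $\alpha/(2m)$, and staying has probability at least $(1-\alpha)^2$. Hence

$$\mathrm{KL}(\rho\|\Pi)\le\mathbb E_\rho[-\log\Pi]\le\log(2m)+P\log\frac{2m}\alpha+2T\log\Big(1+\frac P{2T}\Big)\le B_P.$$

The regret is at most $kB_P+T/(2k)=\sqrt{2TB_P}$. □

### A.3 Regret within a box

**Lemma 2.** *Suppose the predictors are clipped at level $\bar\epsilon$, and $u_t\in C$ throughout a block $I$ starting at $t_0$. The regret of the local forecaster on $I$ is at most*

$$2\kappa|I|+k\log(1+\lambda)\Big(\|u_{t_0}-w_{t_0}\|_1+\sum_{t,t+1\in I}\|u_{t+1}-u_t\|_1\Big).$$

*Proof.* Fix $t$, and put $\mu_i=\langle w_t,z_{t,i}\rangle\ge\bar\epsilon$ and $c_i=\mu_i+\kappa$. The observed label receives probability $c_i/(1+2\kappa)$. By $\log x\le x-1$, the regret in this round is at most

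$$2\kappa+\langle g_t,u_t-w_t\rangle-\frac1{b_t}\sum_i\frac\kappa{c_i}.\tag{6}$$

First-order optimality in (4) gives

$$\langle g_t,u_t-w_t\rangle\le kD(u_t,w_t)-kD(u_t,w_{t+1})+\big[\langle g_t,w_{t+1}-w_t\rangle-kD(w_{t+1},w_t)\big].$$

Maximizing the bracket over $w_{t+1}$ without the constraint bounds it by

$$k\sum_s(w_{s,t}+\beta_s)\big(e^{g_{s,t}/k}-1-g_{s,t}/k\big)\le\frac1k\sum_s(w_{s,t}+\beta_s)g_{s,t}^2,$$

since $0\le g_{s,t}\le1/\kappa\le k$. Jensen's inequality gives $g_{s,t}^2\le b_t^{-1}\sum_iz_{s,t,i}^2/c_i^2$. Also,

$$\sum_s(w_{s,t}+\beta_s)z_{s,t,i}^2\le\mu_i+\sum_s\beta_s\le k\kappa\mu_i\le k\kappa c_i.$$

The bracket is therefore at most $b_t^{-1}\sum_i\kappa/c_i$, which cancels the last term of (6).

For $u,w\in C$, the ratio $(u_s+\beta_s)/(w_s+\beta_s)$ and its inverse are at most $1+d_s/\beta_s=1+\lambda$. Thus $D(\cdot,w)$ is $\log(1+\lambda)$-Lipschitz on $C$ in $\|\cdot\|_1$. Sum over the block, apply this Lipschitz bound to $D(u_{t_0},w_{t_0})$ and to each difference $D(u_{t+1},w_{t+1})-D(u_t,w_{t+1})$, and drop the final nonpositive term. □

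### A.4 Proof of Theorem 2(a)

The bound for state paths follows from (1) and Lemma 1. For mixtures, first consider the forecaster tuned to a given $P\le T/16$.

**A code containing the path.** Let $t_j$ be the first round of $I_j$, and choose

$$a_{j,s}=\lfloor u_{s,t_j}/\gamma\rfloor,\qquad n_{j,s}=\Big\lfloor\gamma^{-1}\sum_{t\in I_j,\,t<T}|u_{s,t+1}-u_{s,t}|\Big\rfloor.$$

Then $u_t\in C_j$ on $I_j$, and $|a_{j+1,s}-a_{j,s}|\le n_{j,s}+1$. Moreover,

$$\|a_1\|_1\le P/\gamma,\qquad \sum_j\|n_j\|_1\le2P/\gamma\le2MJ,\qquad M(J-1)\le P/\gamma.\tag{7}$$

It follows that $|c|\le6P/\gamma$.

A code is determined by the $2MJ$ integers $a_{j,s}-a_{j-1,s}$ and $n_{j,s}$. The normalizer of $\pi$ is thus at most $\{1+2/(1+\lambda)\}^{2MJ}$. Since $M\gamma=\lambda\bar\epsilon\le\lambda P$, we have $MJ\le(1+\lambda)P/\gamma$. Therefore

$$-\log\pi(c)\le\frac P\gamma\{4+6\log(2+\lambda)\}.$$

**Regret of this code.** On block $j$, the smoothing level is $\kappa_j=(4+2\|n_j\|_1/M)/k$. By (7) and $|I_j|\le2T/J$,

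$$\sum_j2\kappa_j|I_j|\le24T/k.$$

The initial distance in Lemma 2 is at most $2$ on the first block and at most $\gamma(2\|n_j\|_1+3M)$ on each later block. These distances sum to at most $9P$, and movement within blocks adds at most $2P$. Against the clipped predictors, the code has regret at most

$$24T/k+11kP\log(1+\lambda)=35\sqrt{TP\log(1+\lambda)}.$$

The additional clipping has an effect only when $\delta>\epsilon$. It then multiplies each $z_{s,t,i}$ by at least $1-\delta$, so it raises the comparator's loss by at most $2T\delta$. By Lemma 1,

$$\frac{\mathrm{Reg}(u)}{\sqrt{TP}}\le35\sqrt{\log(1+\lambda)}+\frac\zeta\lambda\{4+6\log(2+\lambda)\}+2\cdot\mathbf 1\{\delta>\epsilon\}.\tag{8}$$

If $\zeta\le1$, the indicator vanishes, $\log(1+\lambda)=\Lambda$, and $\zeta/\lambda=\zeta^{1/3}\le\sqrt{\Lambda/\log2}$. If $\zeta>1$, then $\log(1+\lambda)\le3\Lambda$, the last two terms are bounded by a constant, and $\Lambda\ge\log2$. In both cases, the right side of (8) is $O(\sqrt\Lambda)$.

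**Unknown movement.** The constant forecaster ensures regret at most $T\log2+\log4$. This suffices when $\Psi(P)=T$. It also suffices when $P>T/32$, since then $\zeta\ge1$ and $\Psi(P)$ is of order $T$.

Otherwise, use the copy tuned to $2^i\in[P,2P)$. Doubling $P$ at most doubles $\sqrt{TP\Lambda}$, and the prior cost is at most $\log(16P)$. Finally, $\zeta\ge\delta$ gives $\Lambda\ge\delta^2\log2$. Hence $\Psi(P)\ge P\sqrt{\log2}$, which absorbs the prior cost. □

### A.5 Proof of Theorem 2(b)

In both lower bounds, each batch repeats a single observation, so the batch sizes play no role. The next construction is a time-varying, rare-label version of the sparse mixtures used in aggregation lower bounds (Tsybakov, 2003).

**Lemma 3.** *Let $\theta\in[\epsilon,1/4]$ be positive, and let $r\ge1$ and $N\ge2$ be integers with $r(N-1)\le m$. With $h=\theta/r$,*

$$\mathfrak R\ge\frac1{384}\min\Big\{Th,\ \Big(\frac{TP^2\log^2N}h\Big)^{1/3}\Big\}.$$

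*Proof.* Put $\gamma=\min\{h,(Ph\log N/T)^{1/3}\}$. Divide time into blocks of length $n=1+\lfloor\theta\log N/\gamma^2\rfloor$, with a possibly shorter last block. State $\mathrm R$ predicts $\theta$. Source $s$ predicts $\theta+\xi_{s,t}/2$, where the $\xi_{s,t}$ are independent fair bits.

Form $r$ disjoint groups of $N-1$ sources. Independently in each block, each group chooses uniformly among $N$ options: one of its members, or none. Let $H_s$ indicate that source $s$ is chosen. The comparator puts weight $\gamma H_s$ on each source and the remainder on $\mathrm R$. Its movement is at most $r\gamma T/n\le P$. Draw the label from the comparator's prediction

$$q_t=\theta+\frac\gamma2\sum_sH_s\xi_{s,t}\in[\theta,3\theta/2].$$

The best forecast is the conditional mean $\bar q_t$ of $q_t$ given the past and $\xi_t$. Let $\Sigma_t$ be the conditional covariance of $H$ given the past. Bernoulli relative entropy satisfies $\mathrm{kl}(a\|b)\ge(a-b)^2/(2\max\{a,b\})$. Also, $\xi_t$ is independent of $H$ and the past, with $\mathbb E\xi_t\xi_t^\top\succeq I/4$. The expected regret in round $t$ is therefore at least

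$$\frac{\mathbb E(q_t-\bar q_t)^2}{3\theta}=\frac{\gamma^2}{12\theta}\mathbb E[\xi_t^\top\Sigma_t\xi_t]\ge\frac{\gamma^2}{48\theta}\mathbb E\operatorname{tr}\Sigma_t.\tag{9}$$

Fix a source $s$ in one of the groups. Condition further on the choices of all other groups, which can only reduce the expected conditional variance of $H_s$. Let $f_o$ be the likelihood of the earlier labels in this block under option $o$, given the bits and those other choices. By the arithmetic–harmonic mean inequality, the posterior probability of $s$ satisfies

$$\pi_s=\frac{f_s}{\sum_of_o}\le\frac1{N^2}\sum_o\frac{f_s}{f_o}.$$

In one round, the $\chi^2$ divergence between two options is at most $(\gamma/2)^2/(\theta/2)=\gamma^2/(2\theta)$. Writing $\mathbb E_s$ for expectation under option $s$,

$$\mathbb E_s[f_s/f_o]\le\exp\{(n-1)\gamma^2/(2\theta)\}\le\sqrt N.$$

Hence

$$\mathbb E[\pi_s(1-\pi_s)]=\frac{1-\mathbb E_s\pi_s}N\ge\frac{1-N^{-1/2}}N\ge\frac1{4N}.$$

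Summing over the $r(N-1)$ sources gives $\mathbb E\operatorname{tr}\Sigma_t\ge r/8$. By (9), the expected total regret is at least $T\gamma^2/(384h)$. Some realization has at least this regret. □

It remains to choose the parameters.

**Case $\zeta<8$.** Take $r=m$, $N=2$ and $\theta=\max\{\epsilon,\delta/4\}$. Then $\delta/(4\zeta)\le h\le2\delta/\zeta$. Both terms in the minimum in Lemma 3 are at least $\sqrt{TP}\,\zeta^{1/3}/64\ge\Psi(P)/64$.

**Case $\zeta\ge8$.** Here $\Lambda>1$. Set

$$h_0=\min\{1/4,\delta\sqrt\Lambda\},\quad \theta=\max\{\epsilon,h_0\},\quad r=\lceil\theta/h_0\rceil,\quad N=1+\lfloor m/r\rfloor.$$

Then $h_0/2\le h\le h_0$. Since $\theta/h_0\le\max\{1,\epsilon/\delta\}=M/\zeta$, we have $r\le2M/\zeta\le m$. It follows that $N\ge\zeta/4\ge\zeta^{1/3}$ and $\log N\ge\Lambda/3$. The two terms in the minimum are at least $\Psi(P)/8$ and $9^{-1/3}\sqrt{TP\Lambda}$, respectively. □

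### A.6 Proof of Proposition 1

The assumptions give $n\to\infty$ and $B_P\sim(P+1)\log M$. Theorem 1 supplies the upper bound.

For the lower bound, fix $\theta\in(0,1)$. Use $P+1$ blocks of length $n$, and let every state predict $1/2$ on any remaining rounds. Labels are independent fair bits. Within the blocks, each state independently predicts $(1\pm\theta)/2$ with a fair sign, which is admissible once $\epsilon$ is small. Every forecaster has expected loss at least $\log2$ per round. State $s$ gives the observed label probability $(1+\theta\xi_{s,t})/2$, where the $\xi_{s,t}$ are independent fair signs.

Form $n$ disjoint groups of $N=\lfloor M/n\rfloor$ states, so that $\log N\sim\log M$. In each block, select from each group the state with the largest sum of signs, breaking ties by index. The comparator is uniform over the selected states and has movement at most $P$.

Let $na$ be the expected maximum of $N$ independent sums of $n$ fair signs. We claim that $na\sim\sqrt{2n\log N}$. The sub-Gaussian maximal inequality gives the upper bound. For fixed $\tau\in(0,1)$, the binomial estimate

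$$\Pr\{\mathrm{Bin}(n,\tfrac12)=j\}\ge(n+1)^{-1}e^{-n\,\mathrm{kl}(j/n\|1/2)}$$

shows that one sum exceeds $\tau\sqrt{2n\log N}$ with probability at least $N^{-\tau^2-o(1)}$. The maximum therefore exceeds this level with probability tending to one. Its negative part has mean at most $\sqrt n$, which proves the claim. In particular, $a\to0$ and $na\to\infty$.

By symmetry over rounds and independence over groups, the average selected sign in each round has mean $a$ and variance at most $1/n$. For $x\ge-\theta$, we have $\log(1+x)\ge x-x^2/(1-\theta)$. The expected regret per block is thus at least

$$\theta na-\frac{na^2+1}{1-\theta}=(\theta-o(1))\sqrt{2n\log M}.$$

Sum over the blocks and let $\theta\uparrow1$. □

### A.7 Proof of Theorem 3

If $\sigma>1$, the claimed bound exceeds $T$, and the constant prediction suffices. Assume $\sigma\le1$. Unmarked norms are Euclidean.

Let $q$ be the stacked vector with blocks $q_t=A_tu_t$. Since $\|u_1\|_1+2\,\mathrm{TV}(u)\le3P$ and the atoms are symmetric, $q=\sum_a\omega^*_af^a$ for a probability vector $\omega^*$.

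**Reduction to linear regret.** In the scaled coordinates, $\ell_t$ is $1$-strongly convex on $A_t\Delta$ and has gradient norm at most $1/\epsilon$. The two projections give

$$\langle\nu_t,q_t-\widehat\mu_t\rangle\le0,\qquad -\nabla\ell_t(\widehat\mu_t)=e_t+\beta\nu_t\ \text{ for some }\beta\ge0,\qquad \|e_t\|\le1/\epsilon.$$

Consequently,

$$\ell_t(\widehat\mu_t)-\ell_t(q_t)\le\langle e_t,q_t-\widehat\mu_t\rangle-\tfrac12\|q_t-\widehat\mu_t\|^2=\tfrac12\|e_t\|^2-\tfrac12\|Y_t-q_t\|^2.\tag{10}$$

Put $\widetilde e_t=L_t^{-1}e_t$. The matrix $S_t$ is a Schur complement in a leading principal submatrix of $I+K$, so $S_t\succeq I$. Using $1-1/x\le\log x$ on its largest eigenvalue,

$$0\le\|e_t\|^2-\|\widetilde e_t\|^2\le\epsilon^{-2}\log\det S_t.\tag{11}$$

By the definition of $\mu_t$,

$$\langle\widetilde e_t,[W(Y-f^{(t)})]_t\rangle=\|\widetilde e_t\|^2-\langle e_t,\nu_t\rangle\ge\|\widetilde e_t\|^2.$$

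Write $Y-f^{(t)}=(Y-q)+(q-f^{(t)})$, and apply $\langle a,b\rangle\le(\|a\|^2+\|b\|^2)/2$ to the first part. This yields

$$\tfrac12\|\widetilde e_t\|^2\le\tfrac12\|[W(Y-q)]_t\|^2+\sum_a(\omega^*_a-\omega_{t,a})G_{t,a}.\tag{12}$$

Combine (10)–(12) and sum over $t$. Since $W$ is a contraction and $\prod_t\det S_t=\det(I+K)$,

$$\mathrm{Reg}(u)\le\frac{\log\det(I+K)}{2\epsilon^2}+\sum_{t,a}(\omega^*_a-\omega_{t,a})G_{t,a}.\tag{13}$$

**The determinant.** Write $K=\Phi\Phi^\top$, where $(\Phi v)_t=\sigma A_t\sum_{r\le t}v_r$. Let $\Phi_s$ collect the $T$ columns belonging to state $s$, and let $U$ be the $T\times T$ lower triangular matrix of ones. Since $\|A_{t,s}\|\le1$ and $U+U^\top\succeq0$,

$$I+\Phi_s^\top\Phi_s\preceq I+\sigma^2U^\top U\preceq(I+\sigma U)^\top(I+\sigma U).$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applying this to $I+\Phi^\top\Phi$ gives

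$$\log\det(I+K)\le2MT\log(1+\sigma)\le2MT\sigma.$$

**The linear regret.** The ridge identity states that

$$\|Wf\|^2=\min_v\{\|f-\Phi v\|^2+\|v\|^2\}.$$

For the atom $(s,r,\pm)$, set coordinate $s$ of $v_{r+j}$ to $\pm3P(1-\sigma)^j$ for $j\ge0$, and set all other coordinates to zero. The residual in round $r+j$ has norm at most $3P(1-\sigma)^{j+1}$. Hence $\|Wf^a\|^2\le18P^2/\sigma$, and so $\sum_tG_{t,a}^2\le\Gamma^2$.

In particular, $|G_{t,a}|/(2\Gamma)\le1/2$, so the weights remain positive. Compare the total unnormalized weight with that of atom $a$, using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. This gives

$$\sum_t\Big(G_{t,a}-\sum_{a'}\omega_{t,a'}G_{t,a'}\Big)\le2\Gamma\log(2MT)+\frac\Gamma2\le3\Gamma\log(2MT).$$

Average over $a\sim\omega^*$ and substitute into (13):

$$\mathrm{Reg}(u)\le\frac{MT\sigma}{\epsilon^2}+\frac{13P\log(2MT)}{\epsilon\sqrt\sigma}.$$

The stated choice of $\sigma$ proves the bound. The projection onto $A_t\Delta$ is a convex quadratic program, and all other steps are explicit operations on matrices of polynomial size. □
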